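\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\He}{He}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\adj}{adj}
\newcommand{\T}{\intercal}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathbb{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\dg}{\mathrm{diag}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{On the polynomial degree of looped-functionals for linear impulsive,
sampled-data and switched systems with constant flow matrices}
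\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Briat and Seuret proved that looped-functional conditions are equivalent to a
discrete-time matrix inequality when the functional may depend arbitrarily on
the time since the last jump. In computations, this dependence is polynomial of
some degree $d$. We determine how much of the margin of the inequality is then
lost. Assume that the flow matrix is constant and that no two of its
eigenvalues, equal or not, add up to zero. Apart from a degenerate case in
which nothing is lost for large $d$, the loss is $\exp(-\alpha d\log d+O(d))$
for block-diagonal functionals and $\exp(-(\alpha+1)d\log d+O(d))$ for full
ones. Here $\alpha$ is an explicit ratio of dimensions lying between $1$ and
the order of the system. Upper bounds are proved for every constant flow
matrix. Under spectral and nondegeneracy assumptions, we deduce exact exponents
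for the decay-rate estimates of periodic impulsive and sampled-data systems,
and error bounds under ranged dwell-time.
\end{abstract}

\noindent\textbf{Keywords:} Looped-functionals, clock-dependent Lyapunov
functions, hybrid systems, sum of squares, Hermite--Pad\'e approximation.

\section{Introduction}

A looped-functional turns a discrete-time stability criterion into a
differential matrix inequality, affine in the flow matrix, together with a
boundary condition. The method has been applied to sampled-data
\cite{S12,SP13}, impulsive \cite{BS12} and switched systems \cite{BS13}. Briat
and Seuret \cite[Theorem 3.1]{BS15} showed that the reformulation is lossless,
even for block-diagonal functionals. These amount to the clock-dependent
Lyapunov functions of \cite{B13}; see \cite{B16} for a comparison of the two
frameworks and \cite{BFP26} for infinite-dimensional systems. The certificates
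in these converse results contain matrix exponentials, whereas solvers search
over polynomials of a fixed degree. For clock-dependent conditions, polynomials
of large enough degree are known to suffice, by the Weierstrass theorem
\cite{B15}, \cite[Proposition 8]{B17}. That argument gives no rate. It also
says nothing about the observation in \cite[Examples 1 and 2]{B13} that a
looped-functional of degree $3$ can match a clock-dependent function of degree
$6$. Quantitative results exist for related hierarchies, such as
Legendre-based conditions for time-delay systems \cite{BSG22} and moment
relaxations of optimal control and exit problems \cite{KHJ16,STL24,ST24}. We
know of no sharp rate for the conditions considered here.

This paper gives a quantitative form of the theorem of Briat and Seuret for a
constant flow matrix. Truncating the Taylor series of the exact certificate at
degree $d$ costs at most $C^dd^{-d}$. We show that optimal polynomials can do
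much better, and we find their exact exponent for every instance with a
nonresonant flow matrix. For example, if the discrete-time inequality has a
single critical direction which excites $n$ distinct modes, the loss is
$d^{-nd}$ for block-diagonal functionals and $d^{-(n+1)d}$ for full ones, up to
factors $C^{\pm d}$. The two classes are therefore not equivalent at a given
degree. The proof uses Hermite--Pad\'e approximants of exponentials \cite{H73}
and the Wronskian argument behind Shidlovskii's zero estimate \cite{Sh89}. Both
ideas are classical. We need a matrix version with exponential bounds on the
norms, and we prove it in full.

\textbf{Outline:} Section \ref{sec:def} defines the loss and the index that
governs it. Section \ref{sec:main} states the main theorem, Section
\ref{sec:app} draws consequences for stability analysis, and Section
\ref{sec:comp} relates them to semidefinite programming. The Appendix contains
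the proof of the theorem.

\textbf{Notations:} $\Sy^n$ and $\Sy^n_{\succ0}$ are the real symmetric and the
positive definite matrices of size $n$. We write $\He(X)=X+X^\T$ and
$S[x]=x^\T Sx$, and $S[x,v,y]$ is the value of this form at the stacked vector.
The Euclidean and spectral norms are denoted by $|\cdot|$. The semisimple part
of a matrix $H$ in its Jordan decomposition is $H_s$. Constants $C$ may change
from line to line and never depend on the degree.

\section{Definitions}\label{sec:def}

We consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t),\quad t\ne t_k,\qquad x(t_k)=Jx(t_k^-),
\end{equation}
with $A,J\in\R^{n\times n}$. Given $T>0$, $M\in\Sy^n$ and
$P\in\Sy^n_{\succ0}$, put
\[
\Psi=e^{AT},\qquad Q=\Psi^\T P\Psi,\qquad \Xi=J^\T QJ-J^\T PJ+M .
\]
The discrete-time inequality of \cite{BS15} is $\Xi+\eps I\preceq0$. Its
\emph{margin} is $\eps_*=-\lambda_{\max}(\Xi)$, and its \emph{critical
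subspace} is $E=\ker(\Xi+\eps_*I)$.

\begin{define}[Certificates and losses]\label{def:cert}
Let $\bar A=\diag(A,0_n,0_n)$. A differentiable $Z:[0,T]\to\Sy^{3n}$ is a
\emph{certificate of margin} $\eps\in\R$ if
\begin{align}
&Z(T)[y,v,y]=Z(0)[Jv,v,y]\quad\text{for all }v,y\in\R^n,\label{eq:loop}\\
&\diag\big(T\He(PA),\,M+\eps I,\,0_n\big)+\He(Z\bar A)+\dot Z\preceq0
\quad\text{on }[0,T].\label{eq:lmi}
\end{align}
It is \emph{diagonal} if $Z=\diag(Z_1,Z_2,0_n)$. For $d\ge1$, the \emph{loss}
$\ell_d$ is the infimum of $\eps_*-\eps$ over the polynomial certificates of
degree at most $d$, with $\inf\emptyset=\infty$. The same infimum over diagonal
certificates is $\ell_d^{\dg}$.
\end{define}

Diagonal certificates are those of \cite[Theorem 3.1(b)]{BS15}, and full ones
are those of \cite[Section 4]{BS15}. In the diagonal case, $P+Z_1/T$ is the
matrix of a clock-dependent Lyapunov function.

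\begin{define}[Nonresonance]
A matrix is \emph{nonresonant} if $\lambda+\lambda'\ne0$ for all its
eigenvalues $\lambda,\lambda'$, equal or not.
\end{define}

Nonresonant matrices are nonsingular. They form an open dense set containing
all Hurwitz matrices.

\begin{define}[Index]
For $H\in\R^{N\times N}$ and a nonzero subspace $\cB\subset\R^N$, let
\[
\ind(H,\cB)=\min\left\{\frac{\dim U}{\dim(U\cap\cB)}:\
U\subset\R^N\text{ a subspace},\ H_sU\subset U,\ U\cap\cB\ne\{0\}\right\}.
\]
Thus $1\le\ind(H,\cB)\le N/\dim\cB$. The pair $(H,\cB)$ is \emph{balanced} if
its index is $N/\dim\cB$.
\end{define}

This is a slope of the kind used in the theory of semistability \cite{HN75}. If
$U$ attains the minimum, then $(H_s|_U,U\cap\cB)$ is balanced and has the same
index. A full looped-functional couples the state with its value at the last
jump, and the next lemma gives the effect of this on the index.

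\begin{lemma}\label{lem:index}
Let $J_0:E_0\to\R^N$ be an injective linear map with range $\cB\ne\{0\}$, and
let $\Gamma=\{(J_0v,v):v\in E_0\}$. If $\cB\cap\ker H_s=\{0\}$, then
$\ind(\diag(H,0),\Gamma)\ge2$. If $H$ is nonsingular, then
$\ind(\diag(H,0),\Gamma)=\ind(H,\cB)+1$.
\end{lemma}

\begin{proof}
An invariant subspace of $\diag(H_s,0)$ has the form $(U\times\{0\})\oplus V$,
where $U\subset\ran H_s$ is invariant and $V\subset\ker H_s\times E_0$. Let $t$
be the dimension of its intersection with $\Gamma$. This intersection projects
injectively into $V$, so $\dim V\ge t$. If $\cB\cap\ker H_s=\{0\}$, it also
projects injectively into $U$, so $\dim U\ge t$. If $H$ is nonsingular, the
latter projection lies in $U\cap\cB$, so $\dim U\ge t\ind(H,\cB)$. Equality is
attained by a minimizing $U$ and $V=\{0\}\times J_0^{-1}(U\cap\cB)$.
\end{proof}

\section{Main result}\label{sec:main}

\begin{theorem}\label{th:main}
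Let $A,J\in\R^{n\times n}$, $M\in\Sy^n$, $P\in\Sy^n_{\succ0}$ and $T>0$ be
given, and let $\cB=JE$. When $\cB\neq\{0\}$, define
\[
\alpha=\ind(A,\cB),\qquad
\beta=\ind\big(\diag(A,0_n),\{(b,b):b\in\cB\}\big).
\]
Then $0\le\ell_d\le\ell_d^{\dg}$, and the following statements hold.
\begin{enumerate}
\item If $\cB=\{0\}$, then $\ell_d=\ell^{\dg}_d=0$ for all large $d$.
\item If $\cB\ne\{0\}$, there is a constant $C$ such that, for all large $d$,
\[
\ell_d^{\dg}\le C^dd^{-\alpha d},\qquad \ell_d\le C^dd^{-\beta d}.
\]
\item If $\cB\ne\{0\}$ and $A$ is nonresonant, then $\beta=\alpha+1$ and both
exponents are exact:
\[
\ell_d^{\dg}=e^{-\alpha d\log d+O(d)},\qquad
\ell_d=e^{-(\alpha+1)d\log d+O(d)}\qquad(d\to\infty).
\]
\end{enumerate}
The constants depend on $A,J,M,P$ and $T$.
\end{theorem}

\begin{proof}
See Appendix \ref{ap}.
\end{proof}

Both losses tend to zero. Hence $\eps_*>0$ if and only if there is a polynomial
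diagonal certificate of positive margin. For constant $A$, this recovers
\cite[Theorem 3.1]{BS15}.

\begin{remark}\label{rem:alpha}
The index is easily found in the following cases.
\begin{itemize}
\item If $\cB=\R b$, then $\alpha$ is the number of distinct eigenvalues
occurring in $e^{A\tau}b$. Indeed, the nonzero spectral components of $b$ span
the smallest $A_s$-invariant subspace containing $b$.
\item Let $A$ have $n$ distinct eigenvalues and let $r=\dim\cB$. Suppose that a
basis matrix of $\cB$, written in an eigenbasis of $A$, has no zero $r\times r$
minor. An invariant subspace of dimension $s$ then meets $\cB$ in dimension
$\max(0,s+r-n)$, so $\alpha=n/r$.
\item If $\cB$ contains a nonzero invariant subspace of $A$, then $\alpha=1$.
For nonresonant $A$, the loss $\ell_d$ is then the square of $\ell_d^{\dg}$, up
to a factor $e^{O(d)}$.
\end{itemize}
\end{remark}

\section{Applications}\label{sec:app}

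We first let $P$ be a decision variable, as it is in stability analysis. When
$t_{k+1}-t_k=T$, the decay of \eqref{eq:sys} is governed by the spectral radius
$\rho$ of $\Psi J$. Let $\rho_d$ be the infimum of the $\gamma>0$ for which
some $P\in\Sy^n_{\succ0}$ admits a certificate of degree at most $d$ and margin
$0$ with $M=J^\T PJ-\gamma^2P$. Define $\rho_d^{\dg}$ likewise. Such a
certificate implies
\begin{equation}\label{eq:stein}
\gamma^2P-(\Psi J)^\T P(\Psi J)\succeq0,
\end{equation}
so $\rho\le\rho_d\le\rho_d^{\dg}$. The lower bounds below use Proposition
\ref{prop:lower} of the Appendix, whose constants do not depend on $P$ or $M$.

\subsection{Application to impulsive systems with periodic impulses}

\begin{corollary}\label{cor:imp}
Let $A$ be nonresonant and $\rho>0$. Assume that the eigenvalues of $\Psi J$ of
modulus $\rho$ consist of one simple real eigenvalue or one simple complex
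pair. Let $E$ be the corresponding real invariant subspace and
$\alpha=\ind(A,JE)$. Then
\[
\rho_d^{\dg}-\rho=e^{-\alpha d\log d+O(d)},\qquad
\rho_d-\rho=e^{-(\alpha+1)d\log d+O(d)} .
\]
\end{corollary}

\begin{proof}
Let $E'$ be the complementary invariant subspace. Choose $P$ so that, in its
inner product, $E\perp E'$ and $\Psi J/\rho$ is an isometry on $E$ and a strict
contraction on $E'$. For $M=J^\T PJ-\rho^2P$, the margin is $0$ and the
critical subspace is $E$. Condition \eqref{eq:lmi} is preserved when $M+\eps I$
decreases. A certificate of margin $-\delta$ therefore shows that
$\gamma^2=\rho^2+\delta/\lambda_{\min}(P)$ is admissible, and Theorem
\ref{th:main} gives the upper bounds.

Conversely, let $(\gamma,P)$ be admissible and $\delta=\gamma^2-\rho^2$. Fix a
basis of $E$ in which $\Psi J/\rho$ is an orthogonal matrix $R$. Let $P_E$ be
the matrix of the form $P$ in this basis, and scale $(P,Z)$ so that
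$\tr P_E=1$. By \eqref{eq:stein}, $\gamma^2P_E-\rho^2R^\T P_ER$ is positive
semidefinite with trace $\delta$. Hence $\Xi[v]\ge-C\delta|v|^2$ on $E$, and
$P_E-R^\T P_ER=O(\delta)$. The matrix $R$ is either $\pm1$ or a plane rotation
by an angle outside $\pi\mathbb Z$, so $P_E=I/\dim E+O(\delta)$. For small
$\delta$, it follows that $Q[Jv]=P[\Psi Jv]\ge|v|^2/C$ on $E$. Now apply
Proposition \ref{prop:lower} with a subspace $U$ attaining $\ind(A,JE)$, with
$E_0=\{v\in E:Jv\in U\}$, $J_0=J|_{E_0}$ and $h=Jv/|Jv|$.
\end{proof}

For an illustration, take the matrices of \cite[Example 2]{B13},
\[
A=\begin{bmatrix}-1&0\\1&-2\end{bmatrix},\qquad
J=\begin{bmatrix}2&1\\1&3\end{bmatrix},
\]
with any period $T>0$. The matrix $\Psi J$ has positive entries, so $E$ is
spanned by a positive Perron vector $v$. The eigenvectors of $A$ are $(0,1)$
and $(1,1)$. The positive vector $Jv=\rho\Psi^{-1}v$ is parallel to neither,
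since $(1,1)$ is not an eigenvector of $J$. Thus $\alpha=2$, and the two errors
are $d^{-2d}$ and $d^{-3d}$ up to factors $e^{O(d)}$.

\subsection{Application to periodic sampled-data systems}

The plant $\dot x=A_0x+B_0u$, $x\in\R^{n_0}$, with $u=Kx(t_k)$, corresponds to
\begin{equation}\label{eq:sd}
A=\begin{bmatrix}A_0&B_0\\0&0\end{bmatrix},\qquad
J=\begin{bmatrix}I&0\\K&0\end{bmatrix}.
\end{equation}
Here $A$ is resonant. The held input already supplies a constant mode, and in
the following situation the two classes have the same exponent.

\begin{corollary}
Let $A_0$ be nonresonant with distinct eigenvalues, and let $\rho>0$. Assume
that $\Psi J$ has only one eigenvalue of modulus $\rho$, real and simple, with
eigenvector $v=(v_1,v_2)$. If $Kv_1\ne0$ and the pair $(A_0,(A_0+B_0K)v_1)$ is
controllable, then $\rho_d-\rho$ and $\rho_d^{\dg}-\rho$ are both of the form
$e^{-(n_0+1)d\log d+O(d)}$.
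\end{corollary}

\begin{proof}
The matrix $A$ is semisimple. The projection of $Jv$ onto
$U=\R^{n_0}\times\{0\}$ along $\ker A$ is $J_0v:=(A_0^{-1}(A_0+B_0K)v_1,0)$. By
controllability, it has a nonzero component for each eigenvalue of $A_0$. The
component of $Jv$ in $\ker A$ is nonzero because $Kv_1\ne0$. So
$\ind(A,\R Jv)=n_0+1$, and the upper bounds follow from Theorem
\ref{th:main}(b) as in Corollary \ref{cor:imp}.

Let $(\gamma,P)$ be admissible, with $|v|=1$ and $P[v]=1$. Put
$\delta=\gamma^2-\rho^2$ and $\kappa=d^{(n_0+1)d}\delta$. Write $v=y+z$ with
$y=(v_1,0)\in U$ and $z=(0,v_2)\in\ker J$. Proposition \ref{prop:lower}, with
$E_0=\R v$, $a=n_0$ and $h$ parallel to $\Psi^{-1}y$, gives
\[
|y^\T Pv|\le C^d\kappa,\qquad P[y]\le C^dd^{2d}\kappa .
\]
The Cauchy--Schwarz inequality for the form \eqref{eq:stein} gives
$|z^\T Pv|\le\gamma^{-1}\sqrt{\delta P[z]}$. Since $P[z]\le2+2P[y]$ and
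$d^{2d}\delta\le\kappa$, we obtain
$1=y^\T Pv+z^\T Pv\le C^d(\kappa+\sqrt\kappa)$. Hence $\kappa\ge C^{-d}$.
\end{proof}

\subsection{Application to ranged dwell-times and switched systems}

Fix $P$, $M$ and $0<T_{min}\le T_{max}$. Let $\bar\eps$ be the minimum of
$\eps_*$ over $T\in[T_{min},T_{max}]$. The conditions of
\cite[Section 4]{BS15} ask for one function $Z(\tau,\theta)$ which is a
certificate for every $T=\theta$ in this range.

\begin{corollary}\label{cor:range}
Assume that $J\ne0$ and $\ran J\cap\ker A^n=\{0\}$. There is a constant $C$
such that, for all large $d$, such a function exists with margin
$\bar\eps-C^dd^{-2d}$ and is polynomial of degree at most $d$ in $\tau$ and at
most $2d$ in $\theta$.
\end{corollary}

\begin{proof}
Let $H=\diag(A,0_n)$ and $\Gamma=\{(w,w):w\in\ran J\}$. Since
$\ker A^n=\ker A_s$, Lemma \ref{lem:index} gives $\ind(H,\Gamma)\ge2$. Let
$Q_i$ run over a basis of $\Sy^{2n}$ and the opposites of its elements.
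Proposition \ref{prop:approx} on $[0,T_{max}]$ gives nonincreasing functions
$F_i=e^{H^\T\tau}S_ie^{H\tau}$ with $\deg S_i\le d$ and
\[
F_i(\theta)\succeq Q_i,\qquad
F_i(0)[w,w]\le Q_i[w,w]+C^dd^{-2d}|w|^2\quad(w\in\ran J).
\]
Let $\tilde Q_\theta$ be the Taylor polynomial of degree $d$ of
$Q_\theta=e^{A^\T\theta}Pe^{A\theta}$. Its error on $[0,T_{max}]$ is
$\sigma\le C^dd^{-d}$. Write
$\tilde Q_\theta[x]+|x-w|^2=\sum_ic_i(\theta)Q_i[x,w]$ with $\deg c_i\le d$. By
adding a common constant to the $c_i$, we make them nonnegative on
$[0,T_{max}]$ and keep them bounded uniformly in $d$. Put
$W(\tau,\theta)[x,v,y]=\sum_ic_i(\theta)S_i(\tau)[x,Jv]$. For $w=Jv$,
$y=e^{A\theta}(w+h)$ and $\sigma\le1/2$,
\begin{align*}
W(\theta,\theta)[y,v,y]-W(0,\theta)[w,v,y]
&\ge\tilde Q_\theta[w+h]-\tilde Q_\theta[w]+|h|^2-C^dd^{-2d}|w|^2\\
&\ge P[y]-Q_\theta[w]-(2\sigma^2+C^dd^{-2d})|w|^2 .
\end{align*}
So $W(\cdot,\theta)$ satisfies \eqref{eq:W1}--\eqref{eq:W2} with the stated
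margin. Formula \eqref{eq:WZ} with $T=\theta$ yields $Z$ with the stated
degrees.
\end{proof}

The corollary applies to \eqref{eq:sd} when $A_0$ and $A_0+B_0K$ are
nonsingular. It applies to switched systems with nonsingular modes by taking
$(A,J,P,M)=(A_i,I,P_i,P_i-P_j)$. The exponent $2$ cannot be increased in
general. For $n=1$ and $AJ\ne0$, Theorem \ref{th:main}(c) at the worst $\theta$
shows that the loss is at least $C^{-d}d^{-2d}$ at degree $d$ in $\tau$,
whatever the dependence on $\theta$. For diagonal certificates it is at least
$C^{-d}d^{-d}$.

\section{Computational considerations}\label{sec:comp}

A symmetric polynomial matrix of degree at most $2q$ is positive semidefinite
on $[0,T]$ if and only if it equals $\Gamma_0+\tau(T-\tau)\Gamma_1$, where
$\Gamma_0$ and $\Gamma_1$ are sum of squares matrices of degrees at most $2q$
and $2q-2$; see \cite{DS02}. With $q=\lceil d/2\rceil$, the losses of
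Definition \ref{def:cert} are therefore exactly the errors of the usual sum of
squares programs for a fixed period.

Under the assumptions of Theorem \ref{th:main}(c), the least degrees giving a
loss of at most $\delta$ are asymptotic, as $\delta\to0$, to
\[
\frac1\alpha\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\text{(diagonal)},
\qquad
\frac1{\alpha+1}\,\frac{\log(1/\delta)}{\log\log(1/\delta)}\quad\text{(full)}.
\]
The full functional thus divides the degree by $1+1/\alpha\le2$. This does not
offset its larger number of entries, which agrees with the cost comparisons in
\cite{B13,B16}. These statements are asymptotic and do not predict the error at
a particular small degree.

\section{Conclusion}

For a constant nonresonant flow matrix, the accuracy of polynomial
looped-functionals is determined by the position of the critical directions
relative to the modes of the flow. Passing from diagonal to full functionals
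raises the exponent by exactly one. For resonant matrices, we have proved upper
bounds in general and matching lower bounds for a class of sampled-data
systems. Time-varying flow matrices, which are allowed in \cite{BS15}, are not
covered by these rates.

\appendix
\section{Proof of Theorem \ref{th:main}}\label{ap}

\subsection{Preliminary results}

Fix $H\in\R^{N\times N}$ and a subspace $\cB$ of dimension $r\ge1$. Let
$a=\ind(H,\cB)$ and $\mu=1/a$, and let $\Pi$ be the orthogonal projector onto
$\cB^\perp$. Define
\[
\cF_d(H)=\{e^{H^\T\tau}S(\tau)e^{H\tau}:\ S\text{ a polynomial with values in }
\Sy^N,\ \deg S\le d\}.
\]
This space is invariant under translations of $\tau$. Since
$e^{\pm(H-H_s)\tau}$ are polynomials of degree less than $N$,
\begin{equation}\label{eq:ss}
\cF_d(H)\subset\cF_{d+2N}(H_s),\qquad\cF_d(H_s)\subset\cF_{d+2N}(H).
\end{equation}
A bounded shift of $d$ does not affect a bound of the form $C^dd^{\pm ad}$.

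For a power or Laurent series $f=\sum f_j\zeta^j$, let $\|f\|=\sum|f_j|$ and
$[f]_{<q}=\sum_{j<q}f_j\zeta^j$. This norm is submultiplicative, and truncation
does not increase it. For a polynomial $p$, let $|p|_*=\max_j|p^{(j)}(0)|$.

In this subsection, $m$ is a large integer and $X\lesssim Y$ means
$X\le C^mY$, where $C$ depends only on the fixed data. For instance,
$\|e^{\pm mH\zeta}\|\lesssim1$. If $\deg p=O(m)$, then $\|p\|$ and the maxima
of $|p|$ on the circles $|\zeta|=\varrho\in[1,2]$ are comparable in this sense.
So are $\|p(m\,\cdot)\|$ and $|p|_*$, because $C^{-m}\le m^j/j!\le e^m$ for
$j=O(m)$.

\begin{lemma}\label{lem:poly}
Let $p$ be a polynomial of degree at most $q$, where $q\ge1$.
\begin{enumerate}
\item Its coefficients are at most $C^q\int_0^T|p|$ in norm. Hence
$|p|_*\le C^qq^q\int_0^T|p|$. Also, $|p|\le e^T|p|_*$ on $[0,T]$.
\item If $\mathcal L$ is a fixed invertible linear map, then
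$|p|_*\le C^q|p'+\mathcal Lp|_*$.
\item If $p$ is scalar, then $|p|\ge20^{-q}\|p\|$ on some circle
$|\zeta|=\varrho\in[1,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), expand $p$ in the Legendre polynomials of $[0,T]$. These are bounded
by $1$ there, and their coefficients are at most $C^q$. The last claim is
Taylor's formula. For (b), if $g=p'+\mathcal Lp$, then
$p=\sum_{j\le q}(-1)^j\mathcal L^{-j-1}g^{(j)}$.

For (c), write $p=c\prod(\zeta-\zeta_i)$, so that
$\|p\|\le|c|\prod(1+|\zeta_i|)$. A root with $|\zeta_i|\ge4$ satisfies
$|\zeta-\zeta_i|\ge\frac25(1+|\zeta_i|)$ for $|\zeta|\le2$. For the other $q'$
roots, $1+|\zeta_i|\le5$, and Chebyshev's bound for monic polynomials gives
$\varrho\in[1,2]$ with $\prod\big|\varrho-|\zeta_i|\big|\ge4^{-q'}$.
\end{proof}

\begin{lemma}\label{lem:wr}
Let $f_i=u_i(\zeta)e^{-m\lambda_i\zeta}$ for $1\le i\le s\le N$, where the
$\lambda_i$ are eigenvalues of $H$ and the $u_i$ are complex polynomials of
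degree at most $m$. Assume that the $u_i$ belonging to the same eigenvalue have
orthonormal coefficient vectors. Then the Wronskian $w_s$ of $f_1,\dots,f_s$
satisfies $\|w_s\|\gtrsim1$.
\end{lemma}

\begin{proof}
We first show that, for polynomials $p_\lambda$ of degree at most $m$ indexed
by the distinct eigenvalues,
\begin{equation}\label{eq:indep}
\max_\lambda\|p_\lambda\|\lesssim
\nu:=\max_{|\zeta|=1}\Big|\sum_\lambda p_\lambda(\zeta)e^{-m\lambda\zeta}\Big|.
\end{equation}
Put $q_\lambda(z)=p_\lambda(z/m)$ and $g=\sum q_\lambda e^{-\lambda z}$.
Cauchy's estimates give $|g^{(j)}(0)|\le j!m^{-j}\nu\lesssim\nu$ for
$j\le N(m+1)$. Fix $\lambda$, let
$\chi(t)=\prod_{\lambda'\ne\lambda}(t+\lambda')^{m+1}$, and write
$\partial=d/dz$. Then
$\chi(\partial-\lambda)q_\lambda=e^{\lambda z}\chi(\partial)g$, so
$|\chi(\partial-\lambda)q_\lambda|_*\lesssim\nu$. The function
$1/\chi(t-\lambda)$ is holomorphic and $\lesssim1$ on a fixed disc about $0$.
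Its Taylor polynomial of degree $m$ thus has coefficients $\lesssim1$.
Evaluated at $\partial$, it inverts $\chi(\partial-\lambda)$ on polynomials of
degree at most $m$. Hence $|q_\lambda|_*\lesssim\nu$, which proves
\eqref{eq:indep}.

We now argue by induction on $s$, the case $s=1$ being clear. Each $w_j$ is a
polynomial of degree at most $jm$ times
$e^{-m(\lambda_1+\dots+\lambda_j)\zeta}$. By Lemma \ref{lem:poly}(c),
$|w_{s-1}|\gtrsim1$ on a circle of radius $\varrho\in[1,2]$. Let $\mathcal W$
be the Wronskian matrix of $f_1,\dots,f_{s-1}$. Near this circle, define
$c(\zeta)$ by $\mathcal Wc=(f_s,\dots,f_s^{(s-2)})^\T$. Differentiation gives
\[
\mathcal Wc'=(0,\dots,0,w_s/w_{s-1})^\T .
\]
By Cramer's rule, $|c'|\lesssim\|w_s\|$ on the circle. Therefore
\[
\Big|f_s-\sum_{i<s}c_i(\varrho)f_i\Big|
=\Big|\sum_{i<s}\big(c_i(\zeta)-c_i(\varrho)\big)f_i\Big|\lesssim\|w_s\|
\]
there. By the maximum principle, the left side obeys the same bound on the unit
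circle. The polynomial multiplying $e^{-m\lambda_s\zeta}$ in it has norm at
least $1$, by orthonormality. Now apply \eqref{eq:indep}.
\end{proof}

The index enters through the following zero estimate.

\begin{lemma}\label{lem:zero}
Let $H$ be semisimple and $\mu<1$. Every vector polynomial $u$ with
$\deg u<(1-\mu)(m-N)$ satisfies
\[
\|u\|\lesssim\omega:=\big\|[\Pi e^{-mH\zeta}u]_{<m}\big\| .
\]
\end{lemma}

\begin{proof}
Complexify $\cB$ and $\Pi$, and let $\varphi(U)=\dim(U\cap\cB)-\mu\dim U$. For
a complex invariant subspace $U$,
\[
2\varphi(U)=\varphi(U)+\varphi(\bar U)
\le\varphi(U+\bar U)+\varphi(U\cap\bar U)\le0,
\]
since the last two subspaces are complexifications of real invariant subspaces.
If $\dim U=s\geq1$, then $\Pi|_U$ thus has rank at least
$t=\lceil(1-\mu)s\rceil$. Use a Hermitian product for which the eigenspaces of
$H$ are orthogonal. The invariant subspaces of dimension $s$ form a compact
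set. So the $t$-th largest singular value of $\Pi|_U$ is at least some $c>0$
independent of $U$.

Let $u\neq0$. A singular value decomposition of its coefficients in each
eigenspace gives
\[
u=\sum_{i=1}^{N'}\sigma_ix_iu_i(\zeta),\qquad
\sigma_1\ge\dots\ge\sigma_{N'}>\sigma_{N'+1}:=0,\qquad N'\le N.
\]
Here the $x_i$ are orthonormal eigenvectors with eigenvalues $\lambda_i$,
$\deg u_i\le\deg u$, and the $f_i=u_ie^{-m\lambda_i\zeta}$ satisfy the
assumptions of Lemma \ref{lem:wr}.

Fix $s\le N'$. Put $X=\Pi[\sigma_1x_1,\dots,\sigma_sx_s]$ and
$f=(f_1,\dots,f_s)^\T$. Then $\|[Xf]_{<m}\|\lesssim\omega+\sigma_{s+1}$, and
$X$ has $t$ singular values that are at least $c\sigma_s$. So there is a
constant unitary matrix $V$ such that $g=Vf$ satisfies
\[
\|[g_i]_{<m}\|\lesssim\vartheta:=(\omega+\sigma_{s+1})/\sigma_s
\qquad(i\le t).
\]
The Wronskian of $g$ is $(\det V)w_s$. Replace $g_i$ by $g_i-[g_i]_{<m}$ for
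$i\le t$. All the functions involved, and their derivatives of order less than
$N$, have norm $\lesssim1$. By multilinearity, the Wronskian changes by
$\lesssim\vartheta$ in norm. The new Wronskian vanishes at $0$ to order at
least $t(m-N)>s\deg u$.

Multiply both Wronskians by $e^{m(\lambda_1+\dots+\lambda_s)\zeta}$ and keep
the terms of degree at most $s\deg u$. The new one gives $0$, and the old one
gives its whole polynomial factor. Hence $\|w_s\|\lesssim\vartheta$, and Lemma
\ref{lem:wr} yields $\sigma_s\lesssim\omega+\sigma_{s+1}$. Iterating from
$s=N'$ down to $1$ gives $\|u\|\lesssim\sigma_1\lesssim\omega$.
\end{proof}

\begin{lemma}\label{lem:pade}
Let $H$ be semisimple and $k=\lceil\mu m\rceil+N$. There is a real $N\times N$
polynomial matrix $L(\zeta)=\zeta^kI+(\text{terms of lower degree})$ such that
$\|L\|\lesssim1$ and $L(\zeta)e^{mH\zeta}b=O(\zeta^m)$ at $\zeta=0$ for all
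$b\in\cB$.
\end{lemma}

\begin{proof}
If $k\ge m$, take $L=\zeta^kI$. Otherwise $\mu<1$. Let the columns of $B$ be an
orthonormal basis of $\cB$. Consider the map
$\mathcal T:l\mapsto[le^{mH\zeta}B]_{<m}$ on real row polynomials of degree
less than $k$. Pair its values with the $\R^r$-valued polynomials $f$ of degree
less than $m$, by taking the coefficient of $\zeta^{m-1}$ in the product. Write
\[
[e^{mH\zeta}Bf]_{<m}=u+v,\qquad u=[e^{mH\zeta}Bf]_{<m-k}.
\]
Up to the order of the coefficients, the transpose of $\mathcal T$ is
$f\mapsto v$. We have $Bf=[e^{-mH\zeta}(u+v)]_{<m}$ and $\Pi B=0$, so
$\|[\Pi e^{-mH\zeta}u]_{<m}\|\lesssim\|v\|$. Lemma \ref{lem:zero} gives
$\|u\|\lesssim\|v\|$, and then $\|f\|\lesssim\|v\|$. Thus $\mathcal T$ is onto
and has a right inverse of norm $\lesssim1$. Apply this inverse to the rows of
$-[\zeta^ke^{mH\zeta}B]_{<m}$ to obtain the lower terms of $L$.
\end{proof}

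The matrix $L$ gives both an approximation result and its converse.

\begin{proposition}\label{prop:approx}
Let $H$ be arbitrary, $Q_0\in\Sy^N$ and $\eta>0$. There is a constant $C$ such
that, for all large $d$, some $F\in\cF_d(H)$ satisfies
\[
\dot F\preceq0\text{ on }[0,T],\qquad F(T)=Q_0,\qquad
F(0)\preceq Q_0+\eta\Pi+C^dd^{-ad}I .
\]
\end{proposition}

\begin{proof}
By \eqref{eq:ss}, we may assume that $H$ is semisimple. Let $F^*$ be a fixed
affine function with values in $\Sy^N$. We first find $\tilde F\in\cF_d(H)$
with $\tilde F(0)=F^*(0)$ and
\begin{equation}\label{eq:appr}
\pm(\tilde F-F^*)^{(i)}\preceq\delta_dI+e^{-d}\Pi\quad\text{on }[-T,T],
\qquad i=0,1,\qquad\delta_d=C^dd^{-ad}.
\end{equation}
Put $S^*(z)=e^{-H^\T z}F^*(z)e^{-Hz}$ and $\Lambda(\zeta)=\zeta^jL(\zeta)$,
where $j\ge1$ and $m$ are chosen below. Since $\det L$ is monic, Lemma
\ref{lem:poly}(c) gives a circle $|\omega|=\varrho\in[1,2]$ on which
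$|L^{-1}|\lesssim1$. On it,
\[
X(\omega):=\Lambda(\omega)^{-\T}S^*(m\omega)\Lambda(\omega)^{-1}
\]
satisfies $|X|\lesssim1$, uniformly in $j$. The same bound holds for
$\hat X(\zeta)=\frac1{2\pi i}\oint\frac{X(\omega)}{\omega-\zeta}\,d\omega$ when
$|\zeta|\le1/2$. By Cauchy's formula,
\[
S(m\zeta):=S^*(m\zeta)-\Lambda(\zeta)^\T\hat X(\zeta)\Lambda(\zeta)
=\frac1{2\pi i}\oint
\frac{\Lambda(\omega)^\T X(\omega)\Lambda(\omega)
-\Lambda(\zeta)^\T X(\omega)\Lambda(\zeta)}{\omega-\zeta}\,d\omega .
\]
The integrand is a polynomial in $\zeta$ of degree less than $2(k+j)$, and
hence so is $S$. It is symmetric, and it is real by conjugation symmetry. Let
$\tilde F(z)=e^{H^\T z}S(z)e^{Hz}$. Then $\tilde F(0)=F^*(0)$, because
$\Lambda(0)=0$.

For $\xi\in\R^N$ and complex $z$ with $|z|\le T+1$, Lemma \ref{lem:pade} gives
$|L(z/m)e^{Hz}\xi|\lesssim m^{-m}|\xi|+|\Pi\xi|$. Consequently,
\[
|\xi^\T(\tilde F-F^*)(z)\xi|\le
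C_1^m\Big(\frac{T+1}m\Big)^{2j}\big(m^{-2m}|\xi|^2+|\Pi\xi|^2\big),
\]
with $C_1$ independent of $j$ and $m$. By Cauchy's estimate, the derivative
obeys the same bound on $[-T,T]$. Choose
\[
j=\lceil C_2d/\log d\rceil,\qquad m=\lfloor a(d/2-j-N-1)\rfloor .
\]
Then $2(k+j)\le d$ and $m^{-2m}=e^{-ad\log d+O(d)}$. The logarithm of the
prefactor is $(\frac a2\log C_1-2C_2+o(1))d$. For a large enough constant
$C_2$, this is eventually below $-d$. This proves \eqref{eq:appr}.

Applying \eqref{eq:appr} to $F^*=-2zI$ at one fixed large degree gives a
function $F_0$ with $F_0(0)=0$ and $\dot F_0\preceq-I$ on $[-T,T]$. Next apply
it at degree $d$ to $F^*=Q_0-\frac{\eta z}{2T}\Pi$. For large $d$, the function
$F(\tau)=(\tilde F+\delta_dF_0)(\tau-T)$ has the required properties.
\end{proof}

\begin{proposition}\label{prop:rigid}
Let $H$ be semisimple and $(H,\cB)$ balanced. There is a constant $C$ such that
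the following holds for all large $d$. If $G$ is a symmetric polynomial matrix
of degree at most $d$, positive semidefinite on $[0,T]$, and
\[
\int_0^TG(\tau)[e^{H\tau}b]\,d\tau\le\delta|b|^2\quad\text{for all }b\in\cB,
\]
then $|G|_*\le C^dd^{ad}\delta$.
\end{proposition}

\begin{proof}
Use an orthonormal basis whose first $r$ vectors span $\cB$, and take
$m=\lceil a(d/2+N(N+1))\rceil$. By Lemma \ref{lem:pade},
$Le^{mH\zeta}=\tilde LD$, where $D=\diag(\zeta^mI_r,I_{N-r})$ and $\tilde L$ is
entire with $\|\tilde L\|\lesssim1$. So $p=\zeta^{-rm}\det L$ is a monic
polynomial. As $\mu=r/N$, its degree is $Nk-rm\le N(N+1)$. The matrix
$Y=p\tilde L^{-1}=e^{-m\zeta\tr H}\adj\tilde L$ is entire, and
$\|Y\|\lesssim1$. With $\Phi(z)=e^{H^\T z}G(z)e^{Hz}$, we have
\[
R:=p^2L^{-\T}G(m\zeta)L^{-1}=Y^\T D^{-1}\Phi(m\zeta)D^{-1}Y .
\]
The first expression is rational and vanishes at infinity, since
$2\deg p+d<2k$. The second has no finite pole except $0$. Hence $R$ equals its
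principal part at $0$, and this depends on $\Phi$ only through the principal
part of $D^{-1}\Phi(m\zeta)D^{-1}$. Let $\nu=\|G(m\,\cdot)\|$. The identity
$p^2G(m\zeta)=L^\T RL$ and Lemma \ref{lem:poly}(c) give
\begin{equation}\label{eq:nu}
\nu\lesssim\|R\|\lesssim
\|[\Phi_{11}(m\,\cdot)]_{<2m}\|+\|[\Phi_{12}(m\,\cdot)]_{<m}\| .
\end{equation}

Every entry $\phi$ of $\Phi$ satisfies $\|\phi(m\,\cdot)\|\lesssim\nu$. On
$[0,T]$, it is therefore $\lesssim\nu$ and differs from $[\phi]_{<3m}$ by
$\lesssim m^{-3m}\nu$. Lemma \ref{lem:poly}(a), applied to $[\phi]_{<3m}$,
yields
\[
\|[\phi(m\,\cdot)]_{<q}\|\lesssim m^q\int_0^T|\phi|+m^{-m}\nu\qquad(q\le2m).
\]
Since $\Phi\succeq0$ on $[0,T]$, the Cauchy--Schwarz inequality shows that the
integral is at most $\delta$ for the entries of $\Phi_{11}$, and is
$\lesssim\sqrt{\delta\nu}$ for those of $\Phi_{12}$. So \eqref{eq:nu} becomes
\[
\nu\lesssim m^{2m}\delta+m^m\sqrt{\delta\nu}+m^{-m}\nu .
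\]
For large $m$, the last term is absorbed in the left side. It follows that
$|G|_*\lesssim\nu\lesssim m^{2m}\delta$, and $m^{2m}\le C^dd^{ad}$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

\textbf{A change of variables.} If $Z$ is a certificate of margin $\eps$, then
$W=Z/T+\diag(P,\frac\tau T(M+\eps I),0_n)$ satisfies
\begin{align}
&\dot W+\He(W\bar A)\preceq0\quad\text{on }[0,T],\label{eq:W1}\\
&W(T)[y,v,y]-W(0)[Jv,v,y]\ge P[y]+(M-J^\T PJ+\eps I)[v]
\quad\text{for all }v,y.\label{eq:W2}
\end{align}
Conversely, let $W$ satisfy these conditions, and let $\Sigma[v,y]\ge0$ be the
difference of the two sides of \eqref{eq:W2}. Substitution shows that
\begin{equation}\label{eq:WZ}
Z=TW-\diag\big(TP,\tau(M+\eps I),0_n\big)-\tau\diag(0_n,\Sigma)
\end{equation}
is a certificate of margin $\eps$. Both maps preserve the bound $d\ge1$ on the
degree.

Condition \eqref{eq:W1} says that $e^{\bar A^\T\tau}We^{\bar A\tau}$ is
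nonincreasing. Taking $y=\Psi Jv$ in \eqref{eq:W2} then gives
$\Xi+\eps I\preceq0$, as in \cite{BS15}. Hence $0\le\ell_d\le\ell_d^{\dg}$.

\medskip
\textbf{Proof of (a) and (b).} Let $\cB=JE\ne\{0\}$, and let $\Pi$ be the
orthogonal projector onto $\cB^\perp$. The matrix $\Pi J$ vanishes on the
kernel $E$ of $-(\Xi+\eps_*I)\succeq0$. So there is $\eta>0$ with
\[
\Xi+\eps_*I+2\eta J^\T\Pi J\preceq0 .
\]
Proposition \ref{prop:approx} for $(A,\cB)$ and $Q_0=Q$ gives a polynomial $S$
of degree at most $d$ with
\[
\dot S+\He(SA)\preceq0,\qquad S(T)=P,\qquad
S(0)\preceq Q+\eta\Pi+\delta I,\qquad\delta=C^dd^{-\alpha d}.
\]
Then $W=\diag(S,0_n,0_n)$ satisfies \eqref{eq:W1}--\eqref{eq:W2} with
$\eps=\eps_*-\delta|J|^2$. Here $\Sigma$ depends only on $v$, so \eqref{eq:WZ}
is diagonal. This proves the first bound of (b).

For the second, apply Proposition \ref{prop:approx} to $\diag(A,0_n)$, the
subspace $\{(b,b):b\in\cB\}$ and $Q_0=\diag(Q,0_n)$. Let $S$ be the resulting
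polynomial, and put $W(\tau)[x,v,y]=S(\tau)[x,Jv]$. The squared distance from
$(Jv,Jv)$ to that subspace is $2|\Pi Jv|^2$. With $\delta=C^dd^{-\beta d}$, we
obtain
\[
W(T)[y,v,y]=P[y],\qquad
W(0)[Jv,v,y]\le Q[Jv]+2\eta|\Pi Jv|^2+2\delta|Jv|^2 .
\]
So \eqref{eq:W1}--\eqref{eq:W2} hold with $\eps=\eps_*-2\delta|J|^2$.

If $JE=\{0\}$, use the diagonal construction with the subspace $\R^n$, for
which $\Pi=0$. For large $d$, we have $\Xi+\eps_*I+\delta J^\T J\preceq0$, so
the margin $\eps_*$ is attained. This proves (a).

\medskip
The lower bounds come from the next estimate. It assumes no bound on the
coefficients of the certificate.

\begin{proposition}\label{prop:lower}
Let $U\subset\R^n$ be an $A_s$-invariant subspace such that $A_U=A_s|_U$ is
nonresonant. Let $E_0\subset\R^n$ be a nonzero subspace, and let
$J_0:E_0\to U$ be linear and injective, with $(J-J_0)E_0\subset\ker A_s$.
Assume that $(A_U,J_0E_0)$ is balanced with index $a$. There are constants $C$
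and $d_0$, independent of $P$, $M$, $\eps$ and $\delta$, with the following
property. Suppose that a certificate of margin $\eps$ and degree at most $d$
exists, where $d\ge d_0$, and that $(\Xi+\eps I)[v]\ge-\delta|v|^2$ on $E_0$.
Then, for all unit vectors $h\in U$ and $v\in E_0$,
\[
|h^\T QJv|\le C^dd^{(a+1)d}\delta,\qquad Q[h]\le C^dd^{(a+3)d}\delta .
\]
If the certificate is diagonal and $J_0=J|_{E_0}$, then
$Q[h]\le C^dd^{ad}\delta$.
\end{proposition}

\begin{proof}
Here $\lesssim$ hides a factor $C^d$. Let $W$ be associated with the
certificate. The map
\[
(x,v,h)\mapsto\big(x+(J-J_0)v,\ v,\ \Psi(Jv+h)\big),\qquad
U\times E_0\times U\to\R^{3n},
\]
intertwines $H=\diag(A_U,0,0)$ with $\bar A_s$. Let $F$ be the pull-back of the
form $e^{\bar A^\T\tau}We^{\bar A\tau}$ by this map. By \eqref{eq:ss},
$F=e^{H^\T\tau}Se^{H\tau}$ for a polynomial $S$ of degree at most $d+O(1)$. By
\eqref{eq:W1},
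\[
G:=-\dot S-\He(SH)\succeq0\text{ on }[0,T],\qquad
\Delta:=F(0)-F(T)=\int_0^Te^{H^\T\tau}Ge^{H\tau}d\tau\succeq0 .
\]
Condition \eqref{eq:W2} at $y=\Psi(Jv+h)$ gives
\begin{equation}\label{eq:star}
F(T)[J_0v+h,v,h]-F(T)[J_0v,v,h]-\Delta[J_0v,v,h]
\ge2h^\T QJv+Q[h]-\delta|v|^2 .
\end{equation}
For $h=0$, this reads
\begin{equation}\label{eq:drop}
\Delta[J_0v,v,0]\le\delta|v|^2 .
\end{equation}

Put $\kappa=d^{(a+1)d}\delta$. By Lemma \ref{lem:index}, the pair formed by
$\diag(A_U,0)$ and $\{(J_0v,v):v\in E_0\}$ is balanced with index $a+1$.
Proposition \ref{prop:rigid}, applied to the first two block rows and columns
of $G$, gives $|G_{11}|_*+|G_{12}|_*\lesssim\kappa$. Moreover,
\[
-G_{11}=\dot S_{11}+A_U^\T S_{11}+S_{11}A_U,\qquad
-G_{1i}=\dot S_{1i}+A_U^\T S_{1i}\quad(i=2,3).
\]
By nonresonance, Lemma \ref{lem:poly}(b) applies to each of these equations.
Thus $|F_{11}(T)|+|F_{12}(T)|\lesssim\kappa$.

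The third block need not be small. Fix a unit vector $h\in U$ and put
$\nu=\Delta[0,0,h]=\int_0^TG_{33}[h]$. Positivity gives
$|G_{13}h|^2\le|G_{11}|\,G_{33}[h]$, so
$\int_0^T|G_{13}h|\lesssim\sqrt{\kappa\nu}$. By Lemma \ref{lem:poly}(a) and
(b),
\[
|F_{13}(T)h|\lesssim d^d\sqrt{\kappa\nu}.
\]
Replace $h$ by $sh$ in \eqref{eq:star}, with $|s|\le1$ and $|v|\le1$. The
difference of the first two terms is at most
$C^d(|s|\kappa+s^2d^d\sqrt{\kappa\nu})$. Since $\Delta\succeq0$,
\eqref{eq:drop} gives $\Delta[J_0v,v,sh]\ge s^2\nu/2-\delta$. Maximizing the
resulting bound over $\nu\ge0$, we find
\[
2s\,h^\T QJv+s^2Q[h]\le C^d\big(|s|\kappa+s^2d^{2d}\kappa\big)+2\delta .
\]
As $a\ge1$, we have $d^{2d}\delta\le\kappa$. The choices $s=\pm d^{-2d}$ then
give $|h^\T QJv|\lesssim\kappa$. The choice $s=1$, $v=0$ gives
$Q[h]\lesssim d^{2d}\kappa$.

If the certificate is diagonal and $J_0=J|_{E_0}$, then $F$ is block diagonal.
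Condition \eqref{eq:loop} forces $Z_1(T)=0$, so $F_{11}(T)$ is the restriction
of the form $Q$ to $U$. By \eqref{eq:drop}, $\Delta_{11}[Jv]\le\delta|v|^2$ on
$E_0$. Proposition \ref{prop:rigid} for $(A_U,JE_0)$ and Lemma
\ref{lem:poly}(b) give $|F_{11}(T)|\lesssim d^{ad}\delta$.
\end{proof}

\textbf{Proof of (c).} A nonresonant matrix is nonsingular, so $\beta=\alpha+1$
by Lemma \ref{lem:index}. Let $U$ attain $\ind(A,\cB)$. Choose a subspace
$E_0\subset E$ which $J$ maps bijectively onto $U\cap\cB$, and a unit vector
$v\in E_0$. For any certificate of margin $\eps$ and degree at most $d$, with
$d$ large, Proposition \ref{prop:lower} applies with $J_0=J|_{E_0}$, $a=\alpha$
and $\delta=\eps_*-\eps$. For $h=Jv/|Jv|$, the numbers $h^\T QJv$ and $Q[h]$
are positive and independent of $d$. Hence
$\eps_*-\eps\ge C^{-d}d^{-(\alpha+1)d}$, and
$\eps_*-\eps\ge C^{-d}d^{-\alpha d}$ if the certificate is diagonal. Together
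with (b), this proves (c). \qed

\end{document}
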